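# Exact Core Numbers after Every Update of a Batch: An Approach Based on Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Core maintenance asks for the core numbers of a graph as its edges change. Wang, Yu, Jin, Hua, Shi and Xie split a batch of insertions, or of deletions, into $\Delta+1$ matchings, where $\Delta$ is the maximum degree of the batch. They update the core numbers after each matching, with a time bound of order $\Delta n^2$ on dense $n$-vertex graphs. We give randomized algorithms that receive the whole batch and report, with high probability, the exact core numbers after *every single update*. For insertions only or deletions only, the work is $\tilde O(n^2\Delta^{0.626}+n^{1.728}\Delta)$ and the depth is $\tilde O(n)$. A sequential variant takes $O(m^{1.422})$ time when the largest graph has $m$ edges and no isolated vertices. For mixed batches of at least $n$ updates, the work is $O(n^{1.626})$ per update. To our knowledge, these are the first polynomial improvements for this task over $n^3$ in total, $m^{1.5}$ in total and $n^2$ per update, respectively. Under the $\mathrm{OuMv}_d$ hypotheses, no algorithm that receives deletions one at a time is truly subcubic.

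## I. Introduction

The core number of a vertex is the largest $k$ such that the vertex lies in a subgraph of minimum degree at least $k$. It is a standard measure of cohesion in social, biological and communication networks. In a static graph, all core numbers are found in linear time by *peeling*, that is, by repeatedly removing a vertex of minimum degree [2].

When the graph changes, one wants to know how the core numbers change with it. Wang et al. [1] observed that inserting or deleting a matching moves each core number by at most one. They therefore process a batch one matching at a time. Their Theorem 8 bounds the time for an inserted edge set $E_I$ with endpoint set $V_I$ by

$$O\Big(|E_I||V_I|+\Delta\max_{S\subseteq E_I}(m_S+L_Sn_S)\Big).\tag{1}$$

Here a *shell* is the set of vertices with a given core number. After $S$ is inserted, $n_S$ is the size of the largest shell, and $m_S$ is the largest number of edges meeting a shell or its neighbors. The factor $L_S\le n$ bounds repeated visits to a vertex. Their Theorem 9 is the analogue for deletions. On a graph with $\Theta(n^2)$ edges, the top shell spans $\Theta(n^2)$ edges, so (1) is $\Theta(\Delta n^2)$.

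If only the core numbers at the end of the batch matter, static recomputation already takes linear time. The intermediate values are what is expensive. The algorithm of [1] produces them for $\Delta+1$ graphs of its own choosing. We ask for the full *history*: the core numbers after every update, in the given order. This is the output that update-by-update maintenance would give. We show that on dense graphs with $\Delta=n^{\Omega(1)}$, the full history costs polynomially less than (1).

The history is the outcome of many peeling processes on similar graphs, which suggests running them together by matrix multiplication. There are two difficulties. Each process is adaptive, and one removal may change the degrees of almost all vertices. Moreover, different processes need different versions of the graph. We first show that a process needs only polylogarithmically many neighborhood queries per vertex. We then answer the queries of all processes, on all versions, with shared matrix products.

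Our contributions are as follows. The first two are randomized and require the whole batch as input.

- For insertions only or deletions only, we compute the history with work $\tilde O(n^2\Delta^{0.626}+n^{1.728}\Delta)$ and depth $\tilde O(n)$. The work is always $O(n^{2.728})$. A sequential variant takes $O(m^{1.422})$ time if the largest graph has $m$ edges and no isolated vertices.
- For a mixed batch of $b$ updates, we compute the history with work $\tilde O(n^2/\min\{b,n\}^{0.374})$ per update. On dense graphs this is polynomially sublinear in the graph size whenever $b=n^{\Omega(1)}$.
- If only the final core numbers are wanted, near-linear work and depth $\tilde O(\nu)$ suffice deterministically. Here $\nu$ is the size of the largest final shell. There is no factor $\Delta$.
- We show that a truly subcubic algorithm for the history of deletions can be neither online nor combinatorial, under the $\mathrm{OuMv}_d$ and combinatorial clique hypotheses, respectively.

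The gains in work are asymptotic. We claim none for graphs of small degeneracy or for constant $\Delta$.

Section II reviews earlier work, and Section III fixes definitions. Section IV proves the two main lemmas. Sections V and VI give the maintenance algorithms. Section VII treats final values, Section VIII gives the lower bounds, and Section IX concludes.

## II. Related Work

Static core decomposition takes linear time [2]. In parallel it takes linear work and depth $\tilde O(\rho)$, where $\rho$ is the number of peeling rounds summed over all shells [3], [4].

Single-edge maintenance was studied in [5], [6], and batch algorithms following [1] include [7], [8]. In the worst case they spend time at least linear in the graph size on one update. Conditional lower bounds appear in [9]. Polylogarithmic update work is known for approximate core numbers [10]. Past core numbers are also the subject of indexes for temporal graphs [11].

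For insertions only or deletions only, the best earlier bound we know for the history comes from running the deletion algorithm of [6], backwards in the case of insertions. Each change of a core number costs $\tilde O(\deg v)$ at its vertex $v$. The total is $\tilde O(m\min\{\Delta,\kappa\})$, where $\kappa$ is the degeneracy. In the worst case this is of order $n^3$, or $m^{1.5}$. For mixed batches we know of no earlier polynomial improvement on recomputing after each update.

Several of our ingredients are borrowed. Rereading a counter when its distance to a threshold has shrunk by a constant factor comes from distributed monitoring [12]. The same principle underlies the communication protocol for degeneracy in [13]. Liu et al. [4] sample degree decrements during peeling to reduce contention. Our sketches use the count-and-sum cells of invertible Bloom lookup tables [14]. Clearing postponed updates with a matrix product is standard for algorithms with lookahead [15] and for simultaneous graph searches [16]. What we add is a peeling procedure with near-linear total query length, and a way to run many copies of it on different versions of a graph.

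## III. Problem Definitions

Graphs are simple and undirected, on $V=\{1,\dots,n\}$. Let $K_k(G)$ be the largest vertex set inducing minimum degree at least $k$. Then $\mathrm{core}_G(v)$ is the largest $k$ with $v\in K_k(G)$. Requiring cores to be connected, as in [1], gives the same numbers.

**Definition 1 (Batch).** A batch is a sequence of $b\ge1$ updates to a graph $G_0$. Each update inserts an absent edge or deletes a present one. The graph after $t$ updates is $G_t$, with neighborhoods $N_t(v)$ and core numbers $\mathrm{core}_t(v)$. The batch is *incremental* if it only inserts and *decremental* if it only deletes. Its degree $\Delta$ is the largest number of updates at one vertex.

**Definition 2 (History).** The history of a batch is the list of all triples $(t,v,\mathrm{core}_t(v))$ with $\mathrm{core}_t(v)\ne\mathrm{core}_{t-1}(v)$.

We assume $b\le n^{O(1)}$ and use a PRAM with $O(\log n)$-bit words. Work also bounds sequential time. The notation $\tilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance.

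Fix a constant $\omega<3$ strictly larger than the matrix multiplication exponent. Two $g\times g$ matrices of $O(\log n)$-bit integers, $g\le n$, can then be multiplied with work $O(g^\omega)$ and polylogarithmic depth. Put

$$\alpha=\frac{\omega-1}{2},\qquad \sigma=\frac{2}{5-\omega},\qquad\text{so that}\quad \sigma(2-\alpha)=1\quad\text{and}\quad \tfrac12<\alpha\le\sigma<1.\tag{2}$$

The exponent is at most $9/4$ [17]. Our numerical bounds take $\omega=2.251$, which gives $\alpha<0.626$ and $\sigma<0.728$. Every $\omega<3$, including Strassen's, gives polynomial improvements.

The following lemma is the matching lemma of [1] when $\Delta=1$.

**Lemma 1.** *For an incremental batch, $0\le \mathrm{core}_b(v)-\mathrm{core}_0(v)\le\Delta$ for every $v$.*

*Proof.* We have $K_k(G_0)\subseteq K_k(G_b)$. The set $K_k(G_b)$ induces minimum degree at least $k-\Delta$ in $G_0$. ∎

## IV. Theoretical Basis

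### A. Peeling with Few Neighborhood Queries

We use one notion of peeling that covers both a shrinking graph and a rising threshold.

**Definition 3 (Peeling Task).** A task consists of disjoint sets $X,F\subseteq V$ and a clock $\tau=0,\dots,L$, with $L\le n^{O(1)}$. Each clock value has a time $t(\tau)$ and an integer threshold $k_\tau\ge1$, both computable in constant time. We require

$$G_{t(0)}\supseteq\dots\supseteq G_{t(L)},\qquad k_0\le\dots\le k_L.$$

The *excess* of $v\in X$ with respect to $R\subseteq X$ is

$$x_\tau(v,R)=|N_{t(\tau)}(v)\cap(R\cup F)|-k_\tau+1.$$

Let $Y_\tau$ be the largest $Y\subseteq X$ with $x_\tau(v,Y)\ge1$ for all $v\in Y$. The *exit value* of $v$ is the least $\tau$ with $v\notin Y_\tau$, or $\infty$ if there is none. Solving the task means finding all exit values.

The excess is less than $n$, and it cannot increase when $\tau$ grows or $R$ shrinks. Hence the admissible sets $Y$ are closed under union, $Y_\tau$ exists, and $Y_0\supseteq Y_1\supseteq\cdots$.

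Our procedure keeps $O(\log n)$ vertex sets, all initially empty. It uses three kinds of *calls*:

- adding a vertex to one of its sets, or removing one;
- $\mathrm{Count}(u,t,S)$, which returns $|N_t(u)\cap S|$, where $S$ is one of its sets or $F$;
- $\mathrm{List}(u,t,S)$, which returns $N_t(u)\cap S$ in sorted order, where $S$ is one of its sets.

An excess is evaluated with two Count calls. The *length* of a run is the number of calls plus the total number of vertices returned by List.

The sets are the live set $R$ and disjoint classes $W_i$ for $0\le i\le\log_2n$. Once it has been inspected, a live vertex either waits for removal in a queue $Q$, or has a *record* $r(v)$, a class and an *alarm*. Let $\lambda$ be a sufficiently large constant times $\log n$, and let $p_i=\min\{1,\lambda/2^i\}$.

**Algorithm 1: Peel**

*Inspect$(v)$.* Compute $x=x_\tau(v,R)$.

- If $x\le0$, remove $v$ from its class, cancel its alarm, and put it in $Q$.
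- Otherwise, if $v$ has no record or $x\le\frac23r(v)$, *reset* $v$. That is, set $r(v)=x$ and move $v$ to $W_{\lfloor\log_2x\rfloor}$. Set its alarm to the least $\tau'>\tau$ with $x_{\tau'}(v,R)\le\frac23x$, or to $\infty$ if there is none. Find $\tau'$ by binary search, using the present $R$.
- In the remaining case, do nothing.

*Main procedure.* Set $\tau=0$, add all of $X$ to $R$, and inspect every vertex of $X$. Then repeat the following.

1. If $Q$ is nonempty, take a vertex $u$ out of $Q$ and $R$, and give it exit value $\tau$. Select each index $i$ independently with probability $p_i$. List $N_{t(\tau)}(u)\cap W_i$ for all selected $i$. Then inspect all listed vertices.
2. If instead $Q$ is empty and some alarm is finite, advance $\tau$ to the smallest alarm. Inspect every vertex with that alarm.
3. If $Q$ is empty and no alarm is finite, stop. Vertices still in $R$ have exit value $\infty$.

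**Lemma 2.** *W.h.p., Algorithm 1 solves the task and has length $\tilde O(|X|)$.*

*Proof.* A *stay* of $v$ lasts from a reset until $v$ is next reset or queued. Records are positive integers below $n$ and shrink by a factor of at least $3/2$ at each reset. So each vertex has $O(\log n)$ stays.

Fix a stay with record $r$ and class $i$, so that $2^i\le r<2^{i+1}$. A *hit* is the removal, during the stay, of a vertex adjacent to $v$ in the graph current at that removal. The hit is *noticed* if index $i$ is selected. The selection is made after the removed vertex is chosen. Each hit is therefore noticed with probability $p_i$, conditionally on everything before it, and successive hits behave as independent trials.

Each hit lowers the current excess of $v$ by one, and nothing raises it. Thus any noticed hit with number at least $\lceil r/3\rceil$ ends the stay. An inspection at the alarm also ends it, since $R$ has only shrunk since the reset. Consider two bad events.

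(a) *The stay continues after hit number $\lfloor2r/3\rfloor+1$ has been processed.* Then all hits numbered $\lceil r/3\rceil,\dots,\lfloor2r/3\rfloor+1$ went unnoticed. There are more than $r/3$ of them, so the probability is at most $(1-p_i)^{r/3}\le e^{-\lambda/3}$.

(b) *More than $2\lambda$ inspections of $v$ fail to end the stay.* Each of them is a noticed hit among the first $\lceil r/3\rceil-1$. Their number is dominated by a binomial variable with mean at most $p_ir/3\le\lambda$. By the Chernoff bound, the probability is at most $e^{-\lambda/3}$.

By a union bound, w.h.p. neither event occurs in any stay. Assume this from now on.

By (b), there are $O(|X|\log^2n)$ inspections, each making $O(\log n)$ calls. Each removal makes $O(\log n)$ further calls, and every listed vertex is inspected. This proves the bound on the length.

For correctness, first note that $Y_\tau\subseteq R\setminus Q$ at all times. Indeed, if $Y_\tau\subseteq R$ and $x_\tau(v,R)\le0$, then $x_\tau(v,Y_\tau)\le0$, so $v\notin Y_\tau$. Advancing the clock only shrinks $Y_\tau$.

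Now consider a moment between iterations at which $Q$ is empty. Every $v\in R$ is then in a stay, and all alarms exceed $\tau$. Let $\tau'\in[\tau,L]$ be smaller than every alarm. Fix $v\in R$, and let $r$ and $R_0$ be its record and the live set at its last reset. The choice of the alarm gives $x_{\tau'}(v,R_0)>2r/3$.

The graphs of the task are nested. So every neighbor of $v$ in $G_{t(\tau')}$ that lies in $R_0\setminus R$ caused a hit. By (a), there have been at most $2r/3$ hits. Hence $x_{\tau'}(v,R)>0$.

This holds for all $v\in R$, so $R\subseteq Y_{\tau'}\subseteq Y_\tau\subseteq R$. Consequently, a vertex removed at clock value $\tau$ lies outside $Y_\tau$, and lies in $Y_{\tau-1}$ if $\tau>0$. At termination $R=Y_L$. All exit values are therefore correct. ∎

With the alarms in a balanced tree, Algorithm 1 takes polylogarithmic time between consecutive calls.

### B. Answering the Queries of Many Tasks Together

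**Lemma 3.** *Let $b\le n^2$, and let $g\in[1,n]$ be an integer. Consider at most $n$ tasks on the same batch, whose sets $F$ are nested and whose sets $X$ have total size at most $ng$. All of them can be solved w.h.p. with work $\tilde O(n^2g^\alpha+bg)$ and depth $\tilde O(n)$.*

*Proof.* Run Algorithm 1 on every task, and abort if a run exceeds the length bound of Lemma 2. Each run then has length $\tilde O(n)$, and the total length is $\tilde O(ng)$. Put

$$s=\big\lceil\max\{b/n,\ ng^{\alpha-1}\}\big\rceil\le n.$$

*One matrix for all versions.* Sort the updates by edge and time, and also by endpoint and time. Adjacency in any $G_t$ can then be tested by binary search.

Suppose that $d_u$ updates meet $u$. For $0\le j\le\lfloor d_u/s\rfloor$, let $A_{u,j}$ be the neighborhood of $u$ after the first $js$ of them. Let $A$ be the 0/1 matrix whose rows are the indicator vectors of these sets. It has $n$ columns and at most $n+2b/s\le3n$ rows, so it is built with work $\tilde O(n^2)$. For any $u$ and $t$, binary search finds a row $A_{u,j}$ that is separated from $N_t(u)$ by fewer than $s$ updates.

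The sets $F$ form a chain. For each row, a histogram and suffix sums give all the values $|A_{u,j}\cap F|$, with total work $\tilde O(n^2)$. A call $\mathrm{Count}(u,t,F)$ corrects one stored value for fewer than $s$ updates.

*Sketches.* For every power of two $z<2n$, choose $\ell=\Theta(\log n)$ independent uniformly random functions $h:V\to\{1,\dots,2z\}$. For each such $h$ and each value $a$, the sketch $\varphi_z(Y)$ stores the number and the sum of the vertices in $Y\cap h^{-1}(a)$. It has $4z\ell$ coordinates, and

$$\varphi_z(Y)=\sum_{v\in Y}\varphi_z(\{v\}).$$

Each summand has $2\ell$ nonzero coordinates.

The sketch always determines $|Y|$. A cell with count one reveals a member of $Y$. If $|Y|\le z$, a given member is alone in its cell with probability at least $1/2$ for each $h$. So all of $Y$ is revealed with probability at least $1-z2^{-\ell}$.

*Saved tables.* For each set $S$ kept by a run, and each $z$, we hold a saved copy $S_z$ and a table $A\Phi$. Row $v$ of $\Phi$ is $\varphi_z(\{v\})$ if $v\in S_z$, and zero otherwise. Thus row $(u,j)$ of the table equals $\varphi_z(A_{u,j}\cap S_z)$. Initially $S_z$ is empty, and its zero table is not stored.

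The runs proceed in phases. In each phase, every unfinished run makes its next $s$ calls. After phase number $y$, consider every unfinished run and every $z$ dividing $y$. For each set $S$ of that run, we replace $S_z$ by $S$ and recompute the table. All matrices $\Phi$ needed after one phase are placed side by side and multiplied by $A$ together.

*Answering calls.* To obtain $\varphi_z(N_t(u)\cap S)$, start from the table row for the appropriate $A_{u,j}$. At most $zs$ calls have changed $S$ since $S_z$ was saved. Fewer than $s$ updates separate $A_{u,j}$ from $N_t(u)$. Collect the vertices named in these calls and updates, without duplicates.

For each collected $v$, subtract $\varphi_z(\{v\})$ if $v\in A_{u,j}\cap S_z$, and add it if $v\in N_t(u)\cap S$. Every other vertex contributes equally to the two sketches. So we obtain the required sketch with work $\tilde O(zs)$ and polylogarithmic depth.

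Count uses $z=1$. List first finds the size $c$ of its answer, and then decodes the sketch for the least $z\ge\max\{c,1\}$. Its work is $\tilde O((c+1)s)$. All calls together therefore cost

$$\tilde O(ngs)=\tilde O(bg+n^2g^\alpha).$$

*Cost of the products.* A run with $q$ calls refreshes level $z$ at most $q/(zs)$ times, using $\tilde O(z)$ columns each time. Over all levels and runs there are $\tilde O(ng/s)$ columns. There are $\tilde O(n/s)$ phases. Cutting the columns of each phase into groups of at most $g$ therefore gives $\tilde O(n/s)$ groups in total.

Using $g\times g$ blocks, $A$ is multiplied by one group with work $O(n^2g^{\omega-2})=O(n^2g^{2\alpha-1})$. This also covers writing down the columns and the saved copies. Since $n/s\le g^{1-\alpha}$, all products cost $\tilde O(n^2g^\alpha)$. Initializing bit arrays for all sets costs $\tilde O(n^2)$. Each phase has depth $\tilde O(s)$, so the total depth is $\tilde O(n)$.

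*Error probability.* Fix the random selections of Algorithm 1, and consider the runs in which every call is answered exactly. They list polynomially many sets, none of which depends on the functions $h$. W.h.p. all these sets are decoded correctly. By induction on the calls, the actual runs then coincide with the exact ones, and Lemma 2 applies. ∎

## V. Incremental Core Maintenance

**Algorithm.** Read backwards, an incremental batch gives a shrinking sequence of graphs. For $1\le k<n$, define the *threshold task* by

$$F=K_k(G_0),\quad X=K_k(G_b)\setminus F,\quad L=b,\quad t(\tau)=b-\tau,\quad k_\tau=k.$$

Long batches are first cut into pieces, to limit the term $bg$ in Lemma 3.

**Algorithm 2: HistoryInsert**

1. Cut the batch into consecutive pieces of $\lceil n^{1+\sigma}\rceil$ updates. The last may be shorter.
2. At both ends of every piece, build the adjacency matrix and compute the core numbers by ordinary peeling.
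3. In parallel, treat each piece as a batch and solve its threshold tasks by Lemma 3.
4. If $v$ has exit value $\tau$ in task $k$ of a piece with $b'$ updates, report that update $b'-\tau+1$ of that piece raises its core number to $k$.

**Performance Analysis.** Let $C=\sum_v|\mathrm{core}_b(v)-\mathrm{core}_0(v)|$, and let $\gamma=1+(b+C)/n$. We have $b\le n\Delta/2$, and Lemma 1 gives $C\le n\Delta$. Hence $\gamma=O(\Delta)$.

**Theorem 4.** *Given an incremental batch, Algorithm 2 computes its history w.h.p., with depth $\tilde O(n)$ and work*

$$\tilde O(n^2\gamma^\alpha+n^{1+\sigma}\gamma).$$

*In particular, the work is $\tilde O(n^2\Delta^\alpha+n^{1+\sigma}\Delta)$, and it is always $\tilde O(n^{2+\sigma})$.*

*Proof.* We first prove correctness for one piece, written as $G_0,\dots,G_b$. We claim that task $k$ has

$$Y_\tau=K_k(G_{b-\tau})\setminus F.$$

Since $F\subseteq K_k(G_{b-\tau})\subseteq K_k(G_b)$, the right side is an admissible subset of $X$. It is thus contained in $Y_\tau$. Conversely, every vertex of $F$ already has $k$ neighbors in $F$ in $G_0$. So $Y_\tau\cup F$ induces minimum degree at least $k$ in $G_{b-\tau}$, which proves the claim.

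Hence $Y_0=X$ and $Y_b=\emptyset$. Exit value $\tau$ means that update $b-\tau+1$ brings $v$ into $K_k$. By Lemma 1, applied to that one update, its core number goes from $k-1$ to $k$. Every change in the history arises in this way from exactly one task.

We next bound the cost. The number of pieces satisfies

$$P\le1+b/n^{1+\sigma}\le1+\gamma/n^\sigma.$$

After the batch is sorted, Step 2 takes work $\tilde O(n^2)$ per piece and depth $\tilde O(n)$.

Let $C_j$ be the total increase of the core numbers in piece $j$. This is also the total size of the sets $X$ of its tasks, and their sets $F$ are nested. Apply Lemma 3 with $g_j=\max\{1,\lceil C_j/n\rceil\}\le n$. Then $\sum_jg_j\le P+C/n\le\gamma$. By concavity, the total work is, up to polylogarithmic factors,

$$\sum_j\big(n^2g_j^\alpha+n^{1+\sigma}g_j\big)\le n^2P^{1-\alpha}\gamma^\alpha+n^{1+\sigma}\gamma\le n^2\gamma^\alpha+n^{2-\sigma(1-\alpha)}\gamma+n^{1+\sigma}\gamma.$$

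By (2), $2-\sigma(1-\alpha)=1+\sigma$, which gives the stated bound. The last assertion uses $\Delta<n$ and $\alpha\le\sigma$. ∎

The algorithm needs no knowledge of later batches.

**Corollary 5.** *Fix $\varepsilon>0$. Suppose that incremental batches arrive one after another, each with at least $n^{1+\varepsilon}$ edges. W.h.p., the history of each can be reported before the next arrives, with total work $\tilde O(n^{3-\varepsilon(1-\alpha)}+n^{2+\sigma})$.*

*Proof.* There are at most $n^{1-\varepsilon}$ batches. Their sizes and their core increases each sum to at most $n^2$, so their values $\gamma$ sum to $O(n)$. Add the bounds of Theorem 4 and use concavity. ∎

For a bound in terms of edges, we treat small thresholds directly.

**Theorem 6.** *Suppose that the batch is incremental, and that $G_b$ has $m$ edges and no isolated vertices. The history can be computed w.h.p. in time $\tilde O(m^{1+2/(7-\omega)})$.*

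*Proof.* Let $\theta=\lceil m^{\sigma/(1+\sigma)}\rceil$, and note that $\sigma/(1+\sigma)=2/(7-\omega)$. For each $k\le\theta$, start from $K_k(G_b)$ and undo the insertions in reverse order. After each step, peel using ordinary degree counters. Each vertex is removed at most once, so this costs $O(m)$ for each $k$, and $O(m\theta)$ in total.

Let $H=K_{\theta+1}(G_b)$, so that $|H|\le2m/\theta$. For $k>\theta$ and every $t$, we have $K_k(G_t)=K_k(G_t[H])$. Pad $H$ with isolated vertices to $n'=\lceil2m/\theta\rceil$ vertices. Apply Theorem 4 to the insertions inside $H$, and keep the reported changes to values above $\theta$.

This instance has at most $m$ updates and total core increase at most $2m$, so its $\gamma$ is $O(\theta)$. Also $n'=\Theta(m^{1/(1+\sigma)})$ and $\theta=\Theta(n'^{\sigma})$. By (2), both terms of Theorem 4 are $\tilde O(n'^{1+2\sigma})=\tilde O(m\theta)$. Finally, $n\le2m$, so high probability in $n'$ is also high probability in $n$. ∎

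## VI. Decremental and Mixed Core Maintenance

A decremental batch is an incremental batch read backwards, and each history determines the other. This gives the following.

**Theorem 7.** *Theorem 4 and Corollary 5 also hold for decremental batches. So does Theorem 6, with its assumptions placed on $G_0$.*

**Algorithm.** In a mixed batch the graphs are not nested, so we use the clock to raise the threshold. The *snapshot task* for time $t$ is

$$X=V,\quad F=\emptyset,\quad L=n-1,\quad t(\tau)=t,\quad k_\tau=\tau+1.$$

Here $Y_\tau=K_{\tau+1}(G_t)$, so the exit value of $v$ is $\mathrm{core}_t(v)$.

**Performance Analysis.** We allow the core numbers to be requested at any regular or irregular intervals.

**Theorem 8.** *Let an arbitrary batch be divided into $T$ consecutive groups of at most $q$ updates. Let $g\le\min\{T,n\}$ be a positive integer with $qg\le n^2$. W.h.p., all core numbers after every group can be computed with total depth $\tilde O(n)$ and work*

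$$\tilde O(n^2g^{\alpha-1}+qg)$$

*per group. In particular, the history costs $\tilde O(n^2/\min\{b,n\}^{1-\alpha})$ work per update.*

*Proof.* Cut the batch into at most $2T/g$ pieces of at most $g$ groups. After the batch is sorted, the initial adjacency matrix of each piece costs $\tilde O(n^2)$. A piece has at most $qg$ updates and needs at most $g$ snapshot tasks. Lemma 3 solves them with work $\tilde O(n^2g^\alpha+qg^2)$. The pieces run in parallel, which proves the first claim.

For the history, take $q=1$ and $g=\min\{b,n\}$. Then $qg\le n^2g^{\alpha-1}$. Compute $\mathrm{core}_0$ by ordinary peeling and compare consecutive snapshots. ∎

For example, consider a known sequence of at least $n^\sigma$ matchings, each of which may mix insertions and deletions. Take $q=n$ and $g=\lceil n^\sigma\rceil$. The work per matching is $\tilde O(n^{1+\sigma})=O(n^{1.728})$. The bound of [1] is of order $n^2$ per matching on dense graphs.

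## VII. Computing Only the Final Core Numbers

Let $\nu$ be the size of the largest shell of $G_b$. For an incremental batch, $\nu$ is at most $\max_Sn_S$ in (1).

**Theorem 9.** *After any batch on a graph with $m$ edges, the final core numbers can be computed deterministically with work $\tilde O(n+m+b)$ and depth $\tilde O(\nu)$.*

*Proof.* Build $G=G_b$ by sorting. Fix $k$ and a set $R\supseteq K_k(G)$. In each round, remove from $R$ all vertices with fewer than $k$ neighbors in $R$. We first bound the number of rounds needed to reach $K_k(G)$.

For the analysis, order $V$ by minimum-degree peeling. Core numbers are nondecreasing in this order, and each $v$ has at most $\mathrm{core}_G(v)$ later neighbors [2]. Let $j<k$ be the smallest core number present in $R$. If the $i$-th vertex of $R$ has core number $j$, it has at most $j+i-1$ neighbors in $R$. So a round removes at least $k-j$ vertices of shell $j$, or all that remain of it.

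There are at most $\nu$ nonempty shells, since the top shell has more vertices than its core number. The number of rounds is therefore at most

$$\nu+\sum_{j<k}\frac{\nu}{k-j}=O(\nu\log n).$$

Now run a standard simultaneous binary search, starting from $[0,2^{\lceil\log_2n\rceil})$. The vertices known to have core number in $[l,h)$ form $K_l\setminus K_h$. Split them by running the rounds above from $R=K_l$, with $k=(l+h)/2$. No vertex of $K_h$ is removed, so only the adjacency lists and counters of $K_l\setminus K_h$ are needed.

These sets are disjoint within one level of the search. Each level thus takes work $\tilde O(n+m+b)$. A round has polylogarithmic depth, by sorting the edges of the removed vertices. There are $\lceil\log_2n\rceil$ levels. ∎

This can be quadratically better than the depth $\tilde O(\rho)$ of [3], [4]. Take the disjoint union, for $j=1,\dots,h$, of the $j$-th power of a path on $4h$ vertices. Each component is a shell, so $\nu=2\sqrt n$. Shell-by-shell peeling removes only the two ends of component $j$ per round while it has at least $j+2$ vertices. Hence $\rho=\Omega(n)$.

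## VIII. Why Batches and Matrix Multiplication Are Needed

In the $\mathrm{OuMv}_d$ problem, a set $M\subseteq[N]^d$ is given. A query supplies $U_1,\dots,U_d\subseteq[N]$ and asks whether $M$ meets $U_1\times\dots\times U_d$. The $\mathrm{OuMv}_d$ hypothesis of Jin and Xu [18, Hypothesis 1.4] says that, for all $a,\delta>0$, no algorithm with polynomial preprocessing answers $N^a$ online queries in total time $O(N^{a+d-\delta})$. The combinatorial clique hypothesis [18, Hypothesis 1.1] excludes time $O(N^{d-\delta})$ for detecting a $d$-clique by a "combinatorial" algorithm. Informally, this means one that avoids fast matrix multiplication.

**Theorem 10.** *Suppose that, for some $\varepsilon\in(0,1]$, an algorithm computes the history of every decremental batch in time $O(n^{3-\varepsilon})$. If it reports the changes caused by each deletion before reading the next, the $\mathrm{OuMv}_d$ hypothesis fails for some $d$. If it is combinatorial, the combinatorial clique hypothesis fails.*

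*Proof.* Let $a=\lceil4/\varepsilon\rceil$, $p=N^a$ and $M\subseteq[N]^{2a}$. Create $p$ *left* vertices for the values of the first $a$ coordinates, and $p$ *right* vertices for the values of the last $a$. Join $x$ to $y$ when $(x,y)\in M$.

For each position $i\in[2a]$ and value $z\in[N]$, create $p+1$ *switches*. Join them to every left or right vertex with value $z$ in position $i$. Each left or right vertex now has exactly $a(p+1)$ switch neighbors.

Put $k=2p+1$ and add a clique on $k+1$ vertices. Add *padding* edges from the other vertices to the clique, so that the degrees are as follows.

| Vertex | Degree |
|---|---|
| switch | $k$ |
| left | $k-1+a(p+1)$ |
| right | $k+a(p+1)$ |

Each of these vertices needs between $p$ and $k$ padding edges, so this is possible. The graph has $n=O(N^{a+1})$ vertices.

Given a query, call the switches of $(i,z)$ *selected* if $z\in U_i$. Call a left or right vertex selected if all its switch neighbors are selected. Delete one padding edge at each selected switch, and consider peeling to $K_k$.

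The selected switches have degree $k-1$ and are removed. The selected left vertices then have degree $k-1$ and are removed. If the answer to the query is yes, some selected right vertex now has degree below $k$.

If the answer is no, the peeling stops here:

- selected right vertices have degree exactly $k$;
- unselected switches have no selected left neighbor, so they still have degree $k$;
- unselected left and right vertices have lost at most $(a-1)(p+1)+p$ neighbors, so they have degree at least $k$;
- clique vertices have degree at least $k$ within the clique.

Thus the answer is yes exactly when some right vertex has core number below $k$.

Next, delete one padding edge at every non-clique vertex other than the selected switches, and decrease $k$ by one. The degrees again agree with the table. We can therefore answer $p$ queries, online if the algorithm is online. The total time is

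$$O(n^{3-\varepsilon})=O(N^{(a+1)(3-\varepsilon)})=O(N^{3a-1}).$$

This proves the first claim, with $d=2a$.

For the second, take a graph on $[N]$ and let $M$ be the set of its ordered $2a$-cliques. For each $a$-clique, ask the query in which every $U_i$ is its common neighborhood. Some answer is yes exactly when the graph has a $3a$-clique. The reduction uses no matrix multiplication and takes total time $O(N^{3a-1})$. ∎

## IX. Conclusion

Given a batch of insertions only or deletions only, the exact core numbers after every update can be computed w.h.p. in truly subcubic work and near-linear depth. On dense graphs with $\Delta=n^{\Omega(1)}$, this work is polynomially below the bound of the matching-based method, although the output is more detailed. Corollary 5, Theorem 7 and Theorem 10 also give a conditional separation. Deletion batches of size $n^{1+\varepsilon}$ permit a polynomial speedup that, under the $\mathrm{OuMv}_d$ hypotheses, is unavailable for deletions received one at a time. It remains open whether the term $n^{1+\sigma}\Delta$ in Theorem 4 can be removed.
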